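# Every Lower Semicontinuous Information Measure Has Spurious Local Minima in Two-Source ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutual information can have spurious local minima in Independent Component Analysis (ICA). Kien asked for a measure of dependence that has none, whatever the two sources. We show that the answer turns on the data processing inequality. We construct two independent sources with $C^\infty$ densities and finite variances, and a pair of their mixtures whose law can be produced exactly from every pair on a surrounding contour, by applying one function to each coordinate. Hence, for these same sources, every dependence measure that obeys data processing and is lower semicontinuous in the mixing coefficients has a spurious, possibly non-strict, local minimum. The densities vanish on intervals, and the sources can be taken arbitrarily close to any two laws with finite variance. For a smaller class of measures we obtain spurious minima with any number of sources and positive analytic densities. In the other direction, we give an explicit measure that is invariant under one-to-one maps of each variable and has no spurious local minimum for any two sources with $C^2$ densities.

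**AMS Subject Classifications.** Primary 62B10; Secondary 62H20, 94A17.

**Keywords and phrases.** Independent Component Analysis, data processing inequality, spurious local minimum, non-interactive simulation, Rényi's postulates.

## 1. Introduction

ICA recovers independent sources from their linear mixtures by minimizing a measure of dependence [1]. The minimization is usually done by local search, so one wants every local minimum to be a separation.

Kien [10] studied two sources, one of them Gaussian. The theorem of that paper states that mutual information then has a single local minimum. For general sources this fails: Pham and Vrins [14] and Vrins, Pham and Verleysen [19] proved that entropy criteria have mixing local minima for multimodal sources. The Discussion of [10] poses the problem of finding another measure of dependence that is free of spurious minima for all pairs of independent sources with continuously differentiable densities and finite variances. It points to information measures as the place to look.

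We show that no lower semicontinuous information measure has this property. By an information measure we mean any measure of dependence that cannot increase when each variable is replaced by a function of itself. The obstruction is a fact about the sources alone. In the simplest instance of our main result, there are independent $X,Y$ with $C^\infty$ densities and finite variances, and $\epsilon\in(0,1)$, such that whenever $\max(|s_1-1|,|s_2+1|)=\epsilon$,

$$\big(\phi_1(X+s_1Y),\ \phi_2(X+s_2Y)\big)\ \overset{d}{=}\ (X+Y,\ X-Y)$$

for suitable Borel functions $\phi_1,\phi_2$. Thus every information measure is at least as large on this contour as at its centre.

We also show that the obstruction disappears if one only asks for invariance under one-to-one functions, as in Rényi's postulates [16]. An explicit measure of that kind has no spurious minimum for any two sources with $C^2$ densities.

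The earlier negative results known to us concern particular contrasts: entropy [14, 19], the nonlinearities of FastICA [20], and a Wasserstein contrast [6]. Positive results are known for kurtosis when the sources have nonzero kurtosis [2] (see [7] for the related $\ell_4$ problem), for the range when they are bounded [15], and for other contrasts under conditions on the sources [11].

From [19] we take the idea that the modes of nearly discrete sources collide in special directions. An estimate of entropy says nothing about other measures, so we replace it by an exact simulation. Producing one joint law from another without communication is a subject that goes back to Gács and Körner [4] and Wyner [21]; see [9]. Li and El Gamal [12] used dyadic cubes to write continuous laws as countable mixtures of product laws, and bounded the entropy of the weights. We use a related decomposition whose weights, on a bounded square, decay faster than any prescribed power.

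Our positive result is built on the local dependence function of Holland and Wang [5], divided by the density. Sukeda and Sei [17] introduced this ratio and showed that it depends only on the copula. Mixed derivatives of the log-density were used for separation by Theis [18].

Section 2 gives the definitions and states the results. Section 3 contains five lemmas. The theorems are proved in Section 4, and Section 5 discusses their scope.

## 2. Information Measures and ICA Problem

**Information measures.** For random tuples $A=(A_1,\dots,A_n)$ and $B=(B_1,\dots,B_n)$, write $A\succeq B$ if there are Borel maps $\phi_i$ such that $(\phi_1(A_1),\dots,\phi_n(A_n))$ has the law of $B$. An *information measure* is a function $D$ of the law of $n$ real random variables, with values in $[0,\infty]$, which vanishes exactly when they are independent and satisfies

$$A\succeq B\ \Longrightarrow\ D(A)\geq D(B).\tag{1}$$

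Let $\varphi$ be continuous and strictly convex on $[0,\infty)$, with $\varphi(1)=0$. The *$\varphi$-information* is the $\varphi$-divergence of the joint law from the product of the marginals. It is an information measure, and it is lower semicontinuous under weak convergence [13]. The choice $\varphi(x)=x\log x$ gives the mutual information $I$. For $n=2$, maximal correlation and Wyner's common information are also information measures.

**ICA Problem.** Let $S$ be a column vector of $n$ independent sources. We consider

$$\min_{W\in GL_n(\mathbb R)} D(WS).\tag{2}$$

A local minimum, strict or not, is *spurious* if the coordinates of $WS$ are dependent. We recognize dependence by the Darmois–Skitovich theorem [8]: if $\sum a_jS_j$ and $\sum b_jS_j$ are independent, then every $S_j$ with $a_jb_j\neq0$ is Gaussian.

An information measure is unchanged when the rows of $W$ are rescaled. So for $S=(X,Y)^T$, near any matrix whose first column has no zero entry, (2) is the problem of minimizing $D(Z_s)$, where

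$$Z_s=(X+s_1Y,\ X+s_2Y),\qquad s_1\neq s_2 .$$

We use the norm $\|s\|=\max(|s_1|,|s_2|)$.

**Main Results.** Let $d_m$ denote the Wasserstein distance of order $m$.

**Theorem 1.** *Let $X_0,Y_0$ have finite moments of order $m\geq2$. Let $\delta>0$, let $r\geq1$ be an integer, and let $\mathcal T$ be a finite set of rational pairs $t$ with $t_1\neq t_2$. Then there are $\epsilon\in(0,\min(1,\delta))$ and independent non-Gaussian variables $X,Y$, with $C^\infty$ densities and finite moments of order $m$, such that*

1. *$d_m(X,X_0)<\delta$ and $d_m(Y,Y_0)<\delta$;*
2. *for all $t\in\mathcal T$ and all $s$ with $\epsilon^2\leq\|s-t\|\leq\epsilon$,*
$$Z_s\ \succeq\ \big((X+t_1Y,\omega),\ (X+t_2Y,\omega)\big),\tag{3}$$
*where $\omega$ is uniform on $\{1,\dots,r\}$ and independent of $(X,Y)$.*

In particular $D(Z_s)\geq D(Z_t)$ on these annuli for every information measure. The extra variable $\omega$ shows that the barrier can be made high. For example, $I(Z_t)$ is finite and $I(Z_s)\geq I(Z_t)+\log r$.

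**Corollary.** *Let $X_0,Y_0,m,\delta$ be as above and let $\mathcal K\subset\mathbb R^2$ be compact. There is one pair of independent sources with $C^\infty$ densities, within $d_m$-distance $\delta$ of $X_0$ and $Y_0$, with the following property. Every information measure for which $s\mapsto D(Z_s)$ is lower semicontinuous on $\{s_1\ne s_2\}$ has a spurious local minimum within distance $\delta$ of every point of $\mathcal K$.*

The densities constructed for Theorem 1 vanish on intervals. Under further assumptions on $D$ we can avoid this and treat any number of sources. Let $D_k$ be the supremum of $D(A)$ over tuples that are conditionally independent given a variable whose values all have probability at least $1/k$. Call $D$ *unsaturated* if $D_k<D(G)$ for every $k$ and every singular Gaussian vector $G$ with unit variances.

**Theorem 2.** *Let $n\geq2$ and let $D$ be an unsaturated information measure that is lower semicontinuous under weak convergence. Let $O$ be a rational orthogonal matrix that is not a signed permutation. Put*

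$$S_i=h(K_i+h^2N_i),\qquad \mathbb P(K_i=k)\propto e^{-h^2k^2/2}\quad(k\in\mathbb Z),$$

*where the $N_i$ are standard Gaussian and all the $K_i,N_i$ are independent. For all small $h>0$, problem (2) has a spurious local minimum $W_h$, and $W_h\to O$ as $h\to0$. Every $\varphi$-information satisfies the assumptions.*

These sources are identically distributed and sub-Gaussian, with a positive analytic density.

For the positive result, let $(A,B)$ have a $C^2$ density $p$ on $\mathbb R^2$, and define

$$\Lambda=\frac{|\partial_1\partial_2\log p\,(A,B)|}{2\pi\,p(A,B)},\qquad R(A,B)=\mathbb E\left[\Big(\frac{\Lambda^2}{1+\Lambda^2}\Big)^{3/2}\right].\tag{4}$$

**Theorem 3.**

1. *$R$ equals $|\rho|$ for a nondegenerate Gaussian pair with correlation $\rho$. If $\alpha,\beta$ are injective Borel functions, and both $(A,B)$ and $(\alpha(A),\beta(B))$ have $C^2$ densities, then the two pairs have the same value of $R$.*
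2. *Let $S$ consist of two independent sources with $C^2$ densities. Then $W\mapsto R(WS)$ is continuous on $GL_2(\mathbb R)$ and vanishes exactly when the coordinates of $WS$ are independent. From every other $W$ there is a continuous path along which $R$ decreases strictly to zero. In particular, there is no spurious local minimum.*

## 3. Lemmas

The first two lemmas write smooth nonnegative functions as sums of nonnegative products with rapidly decreasing terms. Fix $\theta\in(0,1)$ and an integer $k>2/\theta$. For $F\geq0$ on a rectangle $Q$, define the cost

$$\mathcal C_Q(F)=\inf\sum_j\big(\sup\alpha_j\cdot\sup\beta_j\big)^\theta .$$

The infimum is over countable families of nonnegative Borel functions such that $F(u,v)=\sum_j\alpha_j(u)\beta_j(v)$ at *every* point of $Q$. The following rules are immediate.

- **(C1)** $\mathcal C_Q(\sum_iF_i)\leq\sum_i\mathcal C_Q(F_i)$, $\ \mathcal C_Q(FG)\leq\mathcal C_Q(F)\,\mathcal C_Q(G)$, and $\mathcal C_Q(cF)=c^\theta\mathcal C_Q(F)$ for $c>0$.
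- **(C2)** If the Borel map $(u,v)\mapsto(\alpha(u),\beta(v))$ takes $Q'$ into $Q$, then $\mathcal C_{Q'}\big(F(\alpha(u),\beta(v))\big)\leq\mathcal C_Q(F)$.
- **(C3)** If countably many disjoint rectangles $Q_i$ cover $Q\cap\{F>0\}$, then $\mathcal C_Q(F)\leq\sum_i\mathcal C_{Q_i}(F)$.

**Lemma 1.** *Let $Q$ be a square with side $\ell$ and centre $z$. Let $H$ be smooth on the concentric closed square of side $2\ell$. Suppose that there its partial derivatives of order $j$ are bounded by $M\ell^{-j}$, for $1\leq j\leq k$. Then $\mathcal C_Q(e^H)\leq Ce^{\theta H(z)}$, where $C$ depends only on $\theta,k,M$.*

*Proof.* By (C1) and (C2) we may assume $Q=[-1,1]^2$ and $H(0)=0$. Multiply $H$ by a fixed smooth cutoff that equals 1 on $Q$ and is supported in $(-2,2)^2$. Extend the product $2\pi$-periodically in both variables. Its Fourier coefficient at $\nu\in\mathbb Z^2$ is $O((1+|\nu|)^{-k})$. Since $k\theta>2$, on $Q$ we have

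$$H(u,v)=\sum_jc_j\alpha_j(u)\beta_j(v),\qquad c_j\geq0,\quad\sum_jc_j^\theta\leq C_0,$$

where the $\alpha_j,\beta_j$ are sines or cosines up to sign, and $C_0$ depends only on $\theta,k,M$. Put

$$G=H+\sum_jc_j=\sum_j\frac{c_j}2\Big[(1+\alpha_j)(1+\beta_j)+(1-\alpha_j)(1-\beta_j)\Big].$$

All the factors are nonnegative, so $\mathcal C_Q(G)\leq4C_0$. Finally $e^H=e^{-\sum c_j}\sum_iG^i/i!$, and (C1) gives

$$\mathcal C_Q(e^H)\leq\sum_{i\geq0}\frac{(4C_0)^i}{(i!)^\theta}<\infty.\qquad\square$$

The next lemma handles the edge of a support. Let $\psi(x)=e^{-1/x}$ for $x>0$ and $\psi(x)=0$ for $x\leq0$.

**Lemma 2.** *The function $\psi(u+v)$ has finite cost on every bounded square.*

*Proof.* Call a half-open dyadic square of side $\ell=2^{-i}\leq1$ *good* if $u+v\geq2\sqrt\ell$ at its lower left corner. The maximal good squares partition $\{u+v>0\}$.

On the double of a good square, $u+v\geq2\sqrt\ell-\ell\geq\sqrt\ell$. So the derivatives of order $j\ge1$ of $H=-1/(u+v)$ are bounded there by $j!\,\ell^{-(j+1)/2}\leq j!\,\ell^{-j}$. Thus Lemma 1 applies with $M=k!$.

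If a maximal good square has side $\ell<1$, its parent is not good. Hence $u+v\leq2\sqrt{2\ell}+4\ell\leq7\sqrt\ell$ on it, and the cost of $\psi(u+v)$ on it is at most $C\exp(-\theta/(7\sqrt\ell))$. A bounded square meets $O(4^i)$ dyadic squares of side $2^{-i}$. The lemma follows from (C3) and the convergence of $\sum_i4^i\exp(-\theta2^{i/2}/7)$. $\square$

We next give a condition under which one discrete law is an exact image of another.

**Lemma 3.** *Let $J$ take countably infinitely many values, with positive probabilities $\pi_i$. Let $\lambda=(\lambda_j)$ be a countable probability vector. Suppose that*

$$\sum_j\min(\lambda_j,z)\leq\sum_{i:\,\pi_i<z}\pi_i\qquad\text{for }0<z\leq\max_i\pi_i.\tag{5}$$

*Then some function of $J$ has law $\lambda$.*

*Proof.* Order the probabilities so that $\pi_1\geq\pi_2\geq\cdots$. Place them one at a time into bins of capacities $\lambda_j$, using the first bin with enough room. Suppose $\pi_i$ cannot be placed. Then the room left in bin $j$ is at most $\min(\lambda_j,\pi_i)$. The total room left is $\sum_{l\geq i}\pi_l$, so (5) gives

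$$\sum_{l\geq i}\pi_l\leq\sum_j\min(\lambda_j,\pi_i)\leq\sum_{l>i}\pi_l,$$

which is impossible. So every $\pi_i$ is placed. Both vectors have sum 1, so every bin is filled exactly. $\square$

The fourth lemma removes the need for private randomization. Its method is the classical use of Lyapunov's convexity theorem for this purpose [3]. We need the following form of that theorem: given finitely many finite atomless measures, some measurable set carries exactly half of each.

**Lemma 4.** *Let $A$ and $B$ be real variables with atomless laws. Let $J$ be a discrete variable that is almost surely a function of $A$ and also a function of $B$. Let $\mu_j,\nu_j$ be probability measures on a Euclidean space. If $Z$ has law $\sum_j\mathbb P(J=j)\,\mu_j\otimes\nu_j$, then $(A,B)\succeq Z$.*

*Proof.* Conditionally on a value of $J$, the laws of $A$ and $B$ remain atomless. The required functions may be chosen separately for each value, so we may assume that $J$ is constant.

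We construct independent fair bits $e_1,e_2,\dots$, where the odd ones are functions of $A$ and the even ones are functions of $B$. Suppose $e_1,\dots,e_i$ have been chosen and $i$ is even. The measures

$$E\mapsto\mathbb P\big(A\in E,\ (e_1,\dots,e_i)=w\big),\qquad w\in\{0,1\}^i,$$

are atomless. Choose $E$ carrying half of each, and put $e_{i+1}=\mathbf 1_E(A)$. This is a fair bit independent of $(e_1,\dots,e_i)$. For odd $i$ do the same with $B$.

The odd bits and the even bits are the binary digits of two independent uniform variables. One is a function of $A$ and the other of $B$. Every probability measure on a Euclidean space is a Borel image of the uniform law, which finishes the proof. $\square$

The last lemma extends the invariance found in [17] from monotone changes of the marginals to Borel injections.

**Lemma 5.** *Let $\alpha,\beta$ be injective Borel functions. Suppose $(A,B)$ and $(\alpha(A),\beta(B))$ have $C^2$ densities $p$ and $\tilde p$. Then the variables $\Lambda$ defined by (4) for the two pairs agree almost surely.*

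*Proof.* Let $p_i,\tilde p_i$ be the marginal densities. Let $\Omega_1$ be the set where $p_1$ and $\tilde p_1\circ\alpha$ are positive and finite, and put $j_1=p_1/(\tilde p_1\circ\alpha)$ there. Then $A\in\Omega_1$ almost surely. An injective Borel map takes Borel sets to Borel sets. For Borel $E\subset\Omega_1$ and $F\geq0$, computing $\mathbb E[\mathbf 1_E(A)\,(F/\tilde p_1)(\alpha(A))]$ in two ways gives

$$\int_{\alpha(E)}F=\int_E(F\circ\alpha)\,j_1.\tag{6}$$

Define $\Omega_2$ and $j_2$ in the same way. Comparing integrals over product sets, we obtain

$$p(u,v)=j_1(u)j_2(v)\,\tilde p(\alpha u,\beta v)\quad\text{a.e. on }\Omega_1\times\Omega_2.\tag{7}$$

We need a chain rule. Suppose $H,\tilde H$ are $C^1$ on open subsets of $\mathbb R$ and $H=\tilde H\circ\alpha$ on a Borel set $E\subset\Omega_1$. Each real number has as many preimages under $H$ in $E$ as under $\tilde H$ in $\alpha(E)$. By the area formula, $\int_E|H'|=\int_{\alpha(E)}|\tilde H'|$. The same holds for every Borel subset of $E$, so (6) gives

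$$|H'|=j_1\,|\tilde H'\circ\alpha|\quad\text{a.e. on }E.\tag{8}$$

Write $\ell=\log p$ and $\tilde\ell=\log\tilde p$. By (7), for almost every $(v,w)\in\Omega_2^2$ we can apply (8) to $H(u)=\ell(u,v)-\ell(u,w)$. This gives

$$\big|\partial_1\ell(u,v)-\partial_1\ell(u,w)\big|=j_1(u)\,\big|\partial_1\tilde\ell(\alpha u,\beta v)-\partial_1\tilde\ell(\alpha u,\beta w)\big|$$

for almost every $(u,v,w)$ with $p(u,v)p(u,w)>0$.

By Fubini's theorem, for almost every $u\in\Omega_1$ we can fix $w$ so that this identity holds for almost every $v$ with $p(u,v)>0$. Split these $v$ into two sets, according to whether the two differences are equal or opposite after multiplication by $j_1(u)$. On each set apply the analogue of (8) in the second variable. We get

$$|\partial_1\partial_2\ell(u,v)|=j_1(u)j_2(v)\,|\partial_1\partial_2\tilde\ell(\alpha u,\beta v)|$$

almost everywhere on $\{p>0\}$. Dividing by (7) proves the lemma. $\square$

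## 4. Proof of the Theorems

**Proof of Theorem 1.** We concentrate the sources near a lattice of mesh $h$. The law of $Z_t$ will be a mixture of product laws, with a bound on the weights that is uniform in $h$. The two coordinates of $Z_s$ will share a discrete variable whose atoms become finer as $h\to0$. That variable can then select the component of the mixture.

*Step 1: the sources.* Put $a=m+2$ and $\theta=1/(2a)$. Let $b$ be the probability density proportional to $\psi(1+x)\psi(1-x)$. Finitely supported laws are dense for $d_m$. So we can choose densities $f$ and $g$, within distance $\delta/2$ of the laws of $X_0$ and $Y_0$, of the following forms:

- $f$ is a finite mixture of translates and dilates of the density proportional to $(1+x^2)^{-a/2}$;
- $g$ is a finite mixture of translates and dilates of $b$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f,g,m,r,\mathcal T$. We have

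$$c(1+|x|)^{-a}\leq f(x)\leq C(1+|x|)^{-a}.\tag{9}$$

Each $f^{(j)}/f$ is bounded, so each derivative of $\log f$ is bounded. The support of $g$ lies in some interval $[-T,T]$.

For small $h\in(0,1]$ and $\sigma\in(0,1/4]$, let $K,L,\xi,\eta$ be independent. Here $\xi,\eta$ have density $b$, and $K,L$ are integer valued with $\mathbb P(K=i)\propto f(hi)$ and $\mathbb P(L=i)\propto g(hi)$. Put

$$X=h(K+\sigma\xi),\qquad Y=h(L+\sigma\eta).$$

Their densities are locally finite sums of smooth bumps and vanish on intervals. So they are $C^\infty$ and non-Gaussian.

By convergence of Riemann sums and (9), the laws of $hK$ and $hL$ converge to $f$ and $g$ weakly and with moments of order $m$. So assertion 1 holds for small $h$, uniformly in $\sigma$. We also take $h$ so small that $h\sum_if(hi)\geq1/2$ and $h\sum_ig(hi)\geq1/2$.

*Step 2: a cost estimate.* Fix $t\in\mathcal T$. Define linear forms $x(u,v)$ and $y(u,v)$ by $u=x+t_1y$ and $v=x+t_2y$. Put $F(u,v)=f(x)g(y)$.

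List the half-open unit squares of the integer grid that meet the strip $\{|y|\leq T\}$ as $Q_1,Q_2,\dots$, in order of distance from the origin. On $Q_n$ we have $|y|\leq C$ and $1+|x|\geq cn$. Lemma 1 and (9) give $\mathcal C_{Q_n}(f(x))\leq Cn^{-a\theta}$.

The function $g(y)$ is a finite positive combination of products of two factors of the form $\psi(c_1+c_2y)$. On $Q_n$ each argument $c_1+c_2y$ can be written as $\alpha(u)+\beta(v)$, with $\alpha,\beta$ bounded uniformly in $n$. Lemma 2, (C1) and (C2) give $\mathcal C_{Q_n}(g(y))\leq C$. Hence

$$\mathcal C_{Q_n}(F)\leq Cn^{-1/2}.\tag{10}$$

*Step 3: the target as a mixture of products.* Put $U_i=K+t_iL$, so that

$$Z_t=h(U_1,U_2)+h\sigma(\xi+t_1\eta,\ \xi+t_2\eta).$$

The pair $(U_1,U_2)$ takes values in the lattice $\Gamma=\{(i+t_1l,\,i+t_2l):i,l\in\mathbb Z\}$. Since $t$ is rational and $t_1\neq t_2$, $\Gamma$ contains $d\mathbb Z^2$ for some integer $d\geq1$. So $\Gamma$ is a finite union of cosets of $d\mathbb Z^2$, and each coset is a product set.

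The law of $h(U_1,U_2)$ gives mass $c_hh^2F(z)$ to each $z\in h\Gamma$, where $c_h\leq4$. A coset, scaled by $h$, has at most $4h^{-2}$ points in $Q_n$. Take a decomposition of $F$ on $Q_n$ as in (10). On each scaled coset, a term $\alpha(u)\beta(v)$ contributes a product measure of mass at most $16\sup\alpha\sup\beta$. So the part of the law that lies in $Q_n$ is a combination of product probability measures, and the $\theta$-th powers of the weights have sum at most $Cn^{-1/2}$.

The pair $(\xi+t_1\eta,\xi+t_2\eta)$ has a compactly supported density proportional to $b(x)b(y)$. By Lemma 2, (C1) and (C2), its law is a mixture of product laws, and the $\theta$-th powers of the weights have sum at most $C$. Scaling by $h\sigma$ does not change these weights.

A convolution of two product measures is a product measure. Appending $\omega$ to both coordinates splits each component into $r$ product components of equal weight. So the right side of (3) has a law of the form

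$$\sum_{n,j}\lambda_{n,j}\,\mu_{n,j}\otimes\nu_{n,j},\qquad\sum_j\lambda_{n,j}^\theta\leq Cn^{-1/2},\tag{11}$$

with weights that do not depend on $\sigma$.

For $z>0$ and given $n$, at most $Cn^{-1/2}z^{-\theta}$ of the weights exceed $z$. In particular none does if $n>C^2z^{-2\theta}$. Summing over $n$ gives

$$\#\{(n,j):\lambda_{n,j}>z\}\leq Cz^{-2\theta}=Cz^{-1/a}.$$

Thus the weights have finite entropy, which shows that $I(Z_t)<\infty$. Integrating the last bound from $0$ to $z$ gives

$$\sum_{n,j}\min(\lambda_{n,j},z)\leq Cz^{1-1/a}.\tag{12}$$

*Step 4: choice of $h$.* For $i=1,2$ put $J_i=\lfloor U_i\rfloor=K+\lfloor t_iL\rfloor$. Since $h\lfloor t_iL\rfloor$ is bounded uniformly in $h$, (9) shows that $\pi_l=\mathbb P(J_i=l)$ satisfies

$$ch(1+h|l|)^{-a}\leq\pi_l\leq C_1h(1+h|l|)^{-a},\qquad l\in\mathbb Z,$$

for a constant $C_1$ independent of $h$. Let $0<z\leq\max_l\pi_l$ and put $w=(C_1h/z)^{1/a}$. Then $w\geq1$, and $\pi_l<z$ whenever $1+hl>w$. The least such $l$ has $1+hl\leq2w$. Therefore

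$$\sum_{l:\,\pi_l<z}\pi_l\ \geq\ c\int_{2w}^\infty x^{-a}\,dx\ \geq\ c\,(z/h)^{1-1/a}.\tag{13}$$

Fix $h$ so small that the right side of (13) is at least that of (12), for every $t\in\mathcal T$ and $i=1,2$. By Lemma 3, some function of $J_1$ has law $(\lambda_{n,j})$, and so does some function of $J_2$.

*Step 5: choice of $\epsilon$ and $\sigma$.* Let $q$ be a common denominator of the coordinates of the points of $\mathcal T$, and let $M=\max_{t\in\mathcal T}\|t\|$. Choose $\epsilon<\min(1,\delta)$ with $\epsilon T/h<1/(4q)$. Then choose $\sigma$ with

$$(M+2)\sigma<\min\big(\epsilon^2/2,\ 1/(4q)\big).$$

Let $\epsilon^2\leq\|s-t\|\leq\epsilon$ and put $A_i=(X+s_iY)/h$. Then

$$A_i=U_i+(s_i-t_i)L+e_i,\qquad|e_i|\leq(M+2)\sigma,\quad|L|\leq T/h.$$

Thus $|A_i-U_i|<1/(2q)$, and $U_i$ is the point of $q^{-1}\mathbb Z$ nearest to $A_i$.

Suppose $|s_2-t_2|\geq\epsilon^2$; the other case is symmetric. Then $L$ is the integer nearest to $(A_2-U_2)/(s_2-t_2)$. So $A_2$ determines $L$, hence $K=U_2-t_2L$, and hence $J_1$. The variable $A_1$ also determines $J_1$.

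By Step 4, there is therefore a variable with law $(\lambda_{n,j})$ that is a function of each coordinate of $Z_s$. Lemma 4 and (11) now give (3). $\square$

**Proof of the Corollary.** Choose a finite set $\mathcal T$ of rational points off the diagonal such that every point of $\mathcal K$ is within $\delta/2$ of $\mathcal T$. Apply Theorem 1 with $\delta$ replaced by a number smaller than $\delta/2$ and than every $|t_1-t_2|/2$.

For $t\in\mathcal T$, the closed square $\|s-t\|\leq\epsilon$ misses the diagonal. By lower semicontinuity, $D(Z_s)$ attains its minimum on this square. If the minimum is attained on the boundary, then by (1) and (3) it is also attained at $t$. So there is a minimizer in the interior, and it is a local minimum of (2). It is spurious by the Darmois–Skitovich theorem, because the non-Gaussian variable $X$ occurs in both coordinates. $\square$

**Proof of Theorem 2.** Choose an integer $q\geq1$ such that $qO$ has integer entries. Then

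$$q\mathbb Z^n\subset O\mathbb Z^n\subset q^{-1}\mathbb Z^n.$$

Put $U=OK$ and $N'=ON$, so that $OS=h(U+h^2N')$. On $O\mathbb Z^n$ we have $\mathbb P(U=u)\propto\prod_ie^{-h^2u_i^2/2}$.

Let $J$ be the coset of $q\mathbb Z^n$ that contains $U$. Cosets are product sets, so the coordinates of $U$ are independent given $J$. The same holds for $OS$, since $N'$ is standard Gaussian and independent of $U$. As $h\to0$, the probability of each of the $q^n$ cosets tends to $q^{-n}$. Hence, with $k=2q^n$,

$$D(OS)\leq D_k\quad\text{for small }h.\tag{14}$$

Consider matrices $E$ with zero diagonal, and let $|E|$ be the largest Euclidean norm of a row. We claim that for small $h$

$$D\big((\mathrm{Id}+E)OS\big)>D_k\quad\text{whenever }|E|=h^2.\tag{15}$$

Suppose this fails along a sequence $h\to0$. After passing to a subsequence, a fixed row $E_i$ has norm $h^2$, and $E_i/h^2$ tends to a unit vector $e$ with $e_i=0$. The vector $hU$ converges in law to a standard Gaussian vector $G$. Put

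$$A=h^{-1}(\mathrm{Id}+E)OS=U+EU+h^2(\mathrm{Id}+E)N'.$$

Then $A-U\to0$ in probability. Let $[A_j]$ be the point of $q^{-1}\mathbb Z$ nearest to $A_j$. With probability tending to one, $[A_j]=U_j$ for all $j$. Define

$$B_j=h[A_j]\quad(j\neq i),\qquad B_i=(A_i-[A_i])/h.$$

Then $B$ converges in law to the vector $G'$ obtained from $G$ by replacing $G_i$ with $e\cdot G$. This is a singular Gaussian vector with unit variances. By (1) and lower semicontinuity, $D(G')\leq\liminf D(B)\leq D_k$. This is impossible because $D$ is unsaturated, and (15) follows.

By (14), (15) and lower semicontinuity, the minimum over $|E|\leq h^2$ is attained at some $E_h$ with $|E_h|<h^2$. Put $W_h=(\mathrm{Id}+E_h)O$. Every matrix near $W_h$ is obtained by rescaling the rows of some $(\mathrm{Id}+E)O$ with $E$ near $E_h$. So $W_h$ is a local minimum of (2), and $W_h\to O$. Some column of $O$ has two nonzero entries, and for small $h$ the same is true of $W_h$. The sources are non-Gaussian, so $W_h$ is spurious.

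It remains to show that a $\varphi$-information is unsaturated. Put $\varphi_\infty=\lim_{x\to\infty}\varphi(x)/x\in(-\infty,\infty]$. The law of a singular Gaussian vector with unit variances is singular with respect to the product of its marginals. So its $\varphi$-information is $\varphi(0)+\varphi_\infty$.

If $A$ is conditionally independent given $J$, then $D(A)\leq D(J,\dots,J)$, because $\varphi$-divergences do not increase under Markov kernels. Strict convexity gives $\varphi(x)<\varphi(0)+x\varphi_\infty$ for $x>0$. Hence $D(J,\dots,J)<\varphi(0)+\varphi_\infty$ whenever $J$ has finitely many values. Finally, $D(J,\dots,J)$ is continuous on the compact set of probability vectors with all entries at least $1/k$. So $D_k<\varphi(0)+\varphi_\infty$. $\square$

**Proof of Theorem 3.** The invariance in assertion 1 follows from Lemma 5. For a Gaussian pair we may therefore assume unit variances. Then $\partial_1\partial_2\log p=\rho/(1-\rho^2)$, and $2\pi\sqrt{1-\rho^2}\,p(A,B)$ is uniform on $(0,1)$. With $c=|\rho|/\sqrt{1-\rho^2}$ we get

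$$R=\int_0^1\frac{c^3}{(c^2+u^2)^{3/2}}\,du=\frac c{\sqrt{1+c^2}}=|\rho|.$$

For assertion 2, let $S=(X,Y)^T$, where $X,Y$ have densities $f,g$. Write

$$V=W^{-1}=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad\mu=\frac{ab}{\det V},\quad\nu=\frac{cd}{\det V},\quad\kappa=\frac{ad+bc}{\det V}.$$

The density of $WS$ is $|\det V|\,f(au+bv)\,g(cu+dv)$. Hence

$$\Lambda=\frac{\big|\mu\,(\log f)''(X)+\nu\,(\log g)''(Y)\big|}{2\pi f(X)g(Y)}.\tag{16}$$

Continuity of $R$ in $W$ follows by bounded convergence.

Independence clearly implies $R=0$. Conversely, suppose $R=0$. Then $\mu(\log f)''(x)+\nu(\log g)''(y)=0$ whenever $f(x)g(y)>0$. If $\mu=\nu=0$, then $V$ has one nonzero entry in each row and column, so $WS$ has independent coordinates.

Otherwise, say $\mu\neq0$. Then $(\log f)''$ is constant on $\{f>0\}$. The exponential of a quadratic cannot tend to zero at a finite point, so $f$ is positive everywhere and Gaussian. In particular the constant is nonzero. This forces $\nu\neq0$, and $g$ is Gaussian by the same argument. So $WS$ is Gaussian, and it is uncorrelated by assertion 1.

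Now let $R(WS)>0$. Direct computation gives $\kappa^2=1+4\mu\nu$ and

$$V\begin{pmatrix}1&0\\0&-1\end{pmatrix}V^{-1}=\begin{pmatrix}\kappa&-2\mu\\2\nu&-\kappa\end{pmatrix}.\tag{17}$$

For $0\leq\tau\leq1$ put $\kappa_\tau=\pm\sqrt{1-\tau^2+\tau^2\kappa^2}$, with a fixed sign chosen so that $\kappa_1=\kappa$. The matrix

$$M_\tau=\begin{pmatrix}\kappa_\tau&-2\tau\mu\\2\tau\nu&-\kappa_\tau\end{pmatrix}$$

has trace $0$ and determinant $-1$. Its eigenvalues $1$ and $-1$ are simple. So we can choose a matrix $V_\tau$ of corresponding eigenvectors continuously in $\tau$, with $V_1=V$.

By (17) applied to $V_\tau$, the parameters of $V_\tau$ are $\tau\mu$ and $\tau\nu$. By (16), the variable $\Lambda$ for $V_\tau^{-1}S$ is $\tau$ times the one for $WS$. The function $x\mapsto(x^2/(1+x^2))^{3/2}$ is strictly increasing on $[0,\infty)$, and $\Lambda>0$ with positive probability. Hence $R(V_\tau^{-1}S)$ decreases strictly to zero as $\tau$ goes from 1 to 0. $\square$

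## 5. Discussion

For two sources with $C^2$ densities, the Corollary and Theorem 3 identify the obstruction in the problem of [10]. A measure can be invariant under all one-to-one maps, continuous in the mixing matrix, and free of spurious minima. It cannot also be monotone under maps that are not one-to-one. Since $Y_0$ may be Gaussian in the Corollary, the conclusion of the theorem of [10] is lost under arbitrarily small Wasserstein perturbations of the two sources, whichever lower semicontinuous information measure is used.

Formula (4) can be extended to satisfy all of Rényi's postulates [16]. If Borel injections carry a pair to one with a $C^2$ density for which (4) is positive, assign it that value. This is unambiguous by Lemma 5, whose proof only needs $\alpha$ and $\beta$ to be defined on Borel sets of full probability. Assign every other pair the value 0 if it is independent and 1 otherwise. This extension is only a convention. It does not change the values in Theorem 3.

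The problem in [10] allows $C^1$ densities and asks for no invariance. That form is solved by smoothing. For $Z$ with nonsingular covariance, put $R^*(Z)=R(Z+N)$, where $N$ is an independent Gaussian vector with the same covariance. Then $WS+N$ has the law of $W(S+N')$, where $S+N'$ has independent coordinates with smooth densities and does not depend on $W$. If either $WS$ or $WS+N$ has independent coordinates, then so does $N$, and characteristic functions show that both do. By Theorem 3, $R^*$ has no spurious local minimum for any two nonconstant independent sources with finite variances.

All our results concern exact laws, and we make no claim about estimating $R$ from a sample. We do not know whether lower semicontinuity can be dropped from the Corollary, or whether Theorem 1 holds with everywhere positive densities. We also do not know whether Theorems 1 and 3 have analogues for three or more sources.
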